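\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Cl}{\mbox{\sc Clique}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}

\title{\bf One Binary Denial Constraint, One Query Literal,\\
and No Dichotomy unless P${}={}$NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit a fixed schema and a single denial constraint, with two database
atoms and order comparisons, under which consistent answers to selection
queries $\exists\bar x[R(\bar x)\wedge\phi(\bar x)]$ cannot be classified unless
P${}={}$NP. For every nondecreasing polynomial-time bound on the clique size,
some selection query is equivalent, under polynomial-time Turing reductions,
to the clique problem with that bound. Hence, if P${}\neq{}$NP, some selection
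query is neither in PTIME nor co-NP-hard, and it is undecidable which ones are
in PTIME. The same holds for one-atom conjunctive queries, if we allow either
one constraint with many atoms, or many two-atom constraints without order.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still be queried. In
the approach of Arenas, Bertossi and Chomicki \cite{ABC99}, one considers all
{\em repairs} of the database and returns the {\em consistent answers}, those
on which the repairs agree. For denial constraints, a repair is a maximal
consistent subset. Because of maximality, even a query that looks at one tuple
at a time depends on the conflicts among the other tuples.

\begin{example}
Suppose that a room may not be booked by two different guests for overlapping
periods, and that the relation {\it Booking} is
\begin{center}\rm
\begin{tabular}{|lll|}
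\hline
{\it Guest} & {\it From} & {\it To}\\\hline
Adams & 1 & 5\\
Baker & 4 & 8\\
Clark & 7 & 9\\\hline
\end{tabular}
\end{center}
One repair keeps Adams and Clark, and the other keeps Baker. No tuple belongs
to both. Yet the selection query
$\exists g,s,e[{\it Booking}(g,s,e)\wedge e>7]$ is true in both.
\end{example}

Chomicki and Marcinkowski \cite{CM02,CM05} studied how the data complexity of
consistent answers depends on the kind and number of constraints and on the
size of the query. They proved that quantifier-free queries are in PTIME under
all denial constraints, and that selection queries are first-order rewritable
under one functional dependency (FD). They also found co-NP-complete one-atom
queries under two keys, and under one denial constraint with three atoms.

These results tell us which classes contain a hard case. The natural
improvement is to decide, for each query and set of constraints, whether the
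problem is in PTIME or co-NP-complete. We show that this is impossible, unless
P${}={}$NP, already when the one FD is replaced by one {\em binary} denial
constraint, that is, a constraint with two database atoms like the one above.
We consider three settings.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & {\it Constraints} & {\it Query}\\\hline
Theorem \ref{t:one} & one fixed binary constraint, with order
  & selection query\\
Theorem \ref{t:cq} & one constraint, many atoms, with order
  & one-atom conjunctive\\
Theorem \ref{t:eq} & many binary constraints, only $=$, $\neq$
  & $\exists\bar x\,R(0,\bar x)$\\\hline
\end{tabular}
\end{center}

In each setting we realize the clique problem with any nondecreasing
polynomial-time bound on the clique size. If P${}\neq{}$NP, each setting
therefore contains problems that are neither in PTIME nor co-NP-hard, and
neither its tractable cases nor its co-NP-complete cases are recursively
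enumerable (Theorem \ref{t:ladner}). Under the Exponential Time Hypothesis,
the fixed constraint has a selection query of complexity $n^{\Theta(\log n)}$,
and its tractable selection queries need arbitrarily large exponents
(Theorem \ref{t:eth}).

The first setting is the main one, and none of its three counts can be
lowered. With no constraints, or with one-atom constraints, there is only one
repair, and a query without a quantified literal is in PTIME by \cite{CM02}.
We leave open the case in which a single binary constraint and a one-atom
{\em conjunctive} query are required at the same time.

Classifications have been obtained in other settings. Under primary keys there
are dichotomies for self-join-free conjunctive queries \cite{KW17} and for
two-atom queries \cite{PSS24}. Fan and Koutris \cite{FK22} classify all sets of
FDs for the related problem of finding a repair of least weight. The closest
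results on the limits of classification are those of Fontaine \cite{Fon13} and
of Lutz and Wolter \cite{LW15}. They show that classifying certain classes of
consistent query answering problems would classify constraint satisfaction
problems or their logical generalizations. This shows that a dichotomy would
be hard to prove, not that it fails, and their constructions for denial
constraints use queries with many atoms. We know of no earlier non-dichotomy
result for one-atom queries under denial constraints.

We borrow two ideas. Checking a computation stored in the input by forbidden
patterns with inequality goes back to Feder and Vardi \cite{FV98}. Delayed
diagonalization is due to Ladner \cite{Lad75}, and Bodirsky and Grohe
\cite{BG08} applied it to constraint satisfaction. The obstacle in our case is
that a database can force a choice by omitting the alternatives, and so bypass
a computation that is checked only once. We therefore make {\em every}
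connection between two variables replay the whole computation. An omission
then cuts the connection and makes it harmless. The second ingredient is an
encoding that folds all the checks into one conjunction of comparisons.

\section{Basic Notions}

There is one relation symbol $R$. Its attributes range over a domain $N$ of
numbers that contains the natural numbers, for example the integers or the
rationals. The built-in predicates are $=,\neq,<,>,\leq,\geq$. Vectors are
compared componentwise, and $\bar 0$ and $\bar T$ denote vectors all of whose
entries are $0$ and $T$.

A {\em denial constraint} is the universal closure of a formula
$\neg[R(\bar x_1)\wedge\cdots\wedge R(\bar x_m)\wedge\psi]$, where the
$\bar x_i$ consist of variables and constants, and $\psi$ is a conjunction of
built-in atoms. We omit the quantifiers. The constraint is {\em binary} if
$m=2$. Two tuples {\em conflict} if together they violate a binary constraint.

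\begin{definition}
A {\em repair} of a finite instance $r$ w.r.t.\ a set $F$ of denial constraints
is a maximal subset of $r$ that satisfies $F$. For a sentence $Q$, $D_{F,Q}$ is
the set of instances $r$ such that $Q$ holds in every repair of $r$.
\end{definition}

For fixed $F$ and first-order $Q$, the set $D_{F,Q}$ is in co-NP, since a repair
that falsifies $Q$ can be guessed and checked.

A {\em selection query} is a sentence $\exists\bar x[R(\bar x)\wedge\phi(\bar x)]$,
where $\phi$ is a quantifier-free formula over the built-in predicates. A tuple
that satisfies $\phi$ is {\em marked}. A {\em one-atom conjunctive query} is the
existential closure of a single atom, in which constants and repeated variables
may occur. A finite union of such queries can be written as a selection query
whose condition $\phi$ is a disjunction of conjunctions of equalities.

\begin{lemma}\label{l:block}
Let $Q$ be a selection query. Then $r\notin D_{F,Q}$ iff there is a consistent
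set $S\subseteq r$ of unmarked tuples such that $S\cup\{t\}$ is inconsistent for
every marked $t\in r$.
\end{lemma}
\begin{proof}
A repair without marked tuples is such a set. Conversely, extend $S$ to a
repair. It contains no marked tuple, because subsets of consistent sets are
consistent.
\end{proof}

\begin{definition}
A {\em bound} is a nondecreasing function $g:\mathbb N\to\mathbb N$ with
$g(t)\leq t$ that is computable in time polynomial in $t$. We put
\[\Cl_g=\{(G,k,1^t): k\leq g(t)\mbox{ and the graph $G$ has a clique of size $k$}\}.\]
The pair $(F,Q)$ {\em realizes} $g$ if $\Cl_g$ has a polynomial-time many-one
reduction to the complement of $D_{F,Q}$, and $D_{F,Q}$ has a polynomial-time
Turing reduction to $\Cl_g$.
\end{definition}

\section{Data Complexity of One-Literal Queries}

In Sections \ref{s:net}--\ref{s:eq} we fix a bound $g$. All the constructions
are effective, given a program that computes $g$.

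\subsection{Machines and networks}\label{s:net}

By a {\em machine} we mean a finite control with initial state $q_0$ and a tape
with cells $0,1,2,\ldots$, initially empty. It has a {\em front} head and a
{\em back} head, both initially at cell $0$. It has no input and never halts.
Each state has one of the following instructions:
\begin{itemize}
\item write a given symbol $\sigma\in\{1,2\}$ under the back head, and go to
state $p$;
\item read the symbol $\sigma$ under the front head, and go to state $p_\sigma$;
\item move the front head, or the back head, one cell right, and go to state $p$;
\item {\em tick}, and go to state $p$.
\end{itemize}
We require that no cell is written twice, that only written cells are read,
and that the back head moves between any two ticks.

\begin{lemma}\label{l:machine}
There are a machine $M$ and a polynomial $\pi$ such that, for every $t$, $M$
ticks at most $g(t)$ times in its first $t$ steps and at least $g(t)$ times in
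its first $\pi(t)$ steps.
\end{lemma}
\begin{proof}
Take a one-tape Turing machine that works in rounds $t=1,2,\ldots$. In round $t$
it writes $1^t$, computes $g(t)$, and then visits a special state until the
total number of visits is $g(t)$. The visits of round $t$ come after step $t$,
and the round ends after polynomially many steps.

The cells between the heads of $M$ form a queue. In the standard way, $M$ keeps
a binary code of the current configuration in the queue and simulates each step
by one rotation of the queue. It ticks after each rotation that leads to the
special state. A simulated step takes at least one step of $M$ and at most
linearly many in the length of the configuration.
\end{proof}

Fix this $M$. A {\em vertex} is a tuple in $N^5$. An {\em arc} is a tuple
$e=(z,z',x,y,c)\in N^{13}$ of one of the forms listed below. The vertices $z$ and
$z'$ are its {\em source} and {\em target}, the pair $(x,y)$ is its
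{\em address}, and $c$ is its {\em value}. We think of $e$ as making the claim
$\nu(x,y)=c$ about an unknown function $\nu$. Two arcs {\em clash} if they have
the same address and different values.

For each state $q$ and each {\em flag} $\varepsilon\in\{0,1\}$, choose a
different integer $q^\varepsilon\geq2$. The vertices $[u]=(1,u,1,1,1)$ are
called {\em junctions}. The table gives finitely many {\em templates}: the start
template, and for each state $q$ those that belong to its instruction. The arcs
are obtained by substituting arbitrary numbers for the variables $u,v,a,b,c$.
\[
\begin{array}{|l|l|l|l|}
\hline
 & \mbox{\it source} & \mbox{\it target} & \mbox{\it claim}\\\hline
\mbox{start} & [u] & (q_0^0,u,v,3,3) & \nu(1,1)=1\\\hline
\mbox{write }\sigma & (q^\varepsilon,u,v,a,b) & (p^\varepsilon,u,v,a,b)
  & \nu(1,b)=\sigma\\
\mbox{read }(\sigma=1,2) & (q^\varepsilon,u,v,a,b) & (p_\sigma^\varepsilon,u,v,a,b)
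  & \nu(1,a)=\sigma\\
\mbox{move front} & (q^\varepsilon,u,v,a,b) & (p^\varepsilon,u,v,c,b)
  & \nu(2,a)=c\\
\mbox{move back} & (q^\varepsilon,u,v,a,b) & (p^\varepsilon,u,v,a,c)
  & \nu(2,b)=c\\\hline
\mbox{tick} & (q^0,u,v,a,b) & (p^0,u,v,a,b) & \nu(u,b)=1\\
 & (q^0,u,v,a,u) & (p^1,u,v,a,u) & \nu(u,u)=2\\
 & (q^1,u,v,a,b) & (p^1,u,v,a,b) & \nu(v,b)=1\\
 & (q^1,u,v,a,v) & [v] & \nu(v,v)=2\\\hline
\end{array}
\]
Here $a$ and $b$ are names of the cells under the two heads, $\nu(1,a)$ is the
content of cell $a$, and $\nu(2,a)$ is the name of the next cell. A path from
$[u]$ to $[v]$ replays the run of $M$. It raises its flag at a tick with $b=u$
and ends at a later tick with $b=v$. Inspection of the table shows:
\begin{equation}\label{e:det}
\mbox{two different arcs whose common source is not a junction clash.}
\end{equation}

\begin{definition}
A {\em network} consists of a finite set $E$ of arcs, a finite set $W$ of
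vertices, a finite domain for each {\em node} in $E\cup W$, and a binary relation
between the domains of $e$ and $z$ whenever $z\in W$ is an endpoint of $e\in E$.
It is {\em solvable} if no two arcs in $E$ clash and each node can be given an
element of its domain so that all the relations hold.
\end{definition}

\begin{lemma}\label{l:upper}
Solvability of networks reduces to $\Cl_g$ in polynomial time.
\end{lemma}
\begin{proof}
Let $n=|E|$. Reject if two arcs clash. Otherwise the claims of the arcs define a
partial function $\nu$. We may assume that $W$ contains all endpoints of arcs,
by adding the missing ones with one-element domains and full relations. Let
$\Gamma$ be the digraph on $E\cup W$ with edges $z\to e\to z'$ for each arc $e$
with source $z$ and target $z'$.

{\em The components.} Delete the junctions from $\Gamma$, and let $K$ be a weakly
connected component of the rest. By (\ref{e:det}), each node of $K$ has at most
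one outgoing edge in $\Gamma$. So either $K$ has exactly one cycle and no sink, or
$K$ is a tree with one sink, which every node of $K$ reaches by a directed path.

An endpoint of an arc that is not a junction carries the $u$ and $v$ of that arc
as its second and third entries. Hence all arcs in $K$ have the same $u$ and $v$.
It follows that at most two edges join $K$ to junctions: one from $[u]$ to the
start arc for $u,v$, and one from the sink of $K$ to $[v]$.

{\em Few junctions are connected.} Put $w_0=3$ and $w_{l+1}=\nu(2,w_l)$, for as
long as this is defined. Let $Z$ be the set of those $w_l$ for which $M$ ticks,
during its first $n$ steps, with the back head at cell $l$. By Lemma
\ref{l:machine}, $|Z|\leq g(n)$. We claim that $u,v\in Z$ whenever $K$ has both
edges to junctions.

In that case there is a directed path in $K$ from the start arc $e_0$ to the
sink. Let its arcs be $e_0,e_1,\ldots,e_s$, so that $s<n$. By induction on
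$i=1,\ldots,s$:
\begin{enumerate}
\item if before its $i$-th step $M$ is in state $q$, with the front head at cell
$j$ and the back head at cell $l$, then the source of $e_i$ is
$(q^\varepsilon,u,v,w_j,w_l)$ for some $\varepsilon$;
\item if $M$ has written $\sigma$ in cell $h$ before its $i$-th step, then
$\nu(1,w_h)=\sigma$.
\end{enumerate}
Both statements hold for $i=1$. At a write, the claim of $e_i$ maintains 2. At a
move, the claim of $e_i$ says that $c$ is $w_{j+1}$ or $w_{l+1}$, respectively. At
a read, cell $j$ has been written, so by 2 the value of $e_i$ is the symbol that
$M$ reads, and $e_i$ leads to the right state. A tick changes neither head. This
completes the induction.

The path starts with flag $0$, and the source of $e_s$ has flag $1$. So it passes
a tick with $w_l=u$, and $e_s$ is a tick with $w_l=v$. This proves the claim.

{\em Elimination.} Once values are fixed for the junctions adjacent to $K$, we
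can decide in polynomial time whether they extend to $K$. We try each value of
one node on the cycle, if there is a cycle, and use dynamic programming on the
remaining forest. So we can replace each $K$ by a relation on at most two
junctions.

Reject if a component adjacent to no junction has no solution. Use the unary
relations to shrink the domains of the junctions, and reject if a domain is
empty. By the claim, the junctions $[w]$ with $w\notin Z$ occur in no binary
relation, so they can be discarded. There remain $k\leq g(n)$ junctions. Let $G$
be the graph on the pairs (junction, element of its domain) in which two pairs
are adjacent if their junctions differ and they satisfy all the relations between
these junctions. The network is solvable iff $(G,k,1^n)\in\Cl_g$.
\end{proof}

Suppose that each arc $e$ of a set $E$ carries a binary relation $\rho_e$. By a
{\em labelling} we mean a map $\mu$ on the endpoints of these arcs such that
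$(\mu(z),\mu(z'))\in\rho_e$ for every $e\in E$ with source $z$ and target $z'$.

\begin{lemma}\label{l:lower}
Given $(G,k,1^t)$, where $2\leq k\leq g(t)$ and $G$ has vertex set
$V=\{1,\ldots,|V|\}\neq\emptyset$, one can compute in polynomial time a clash-free
set $E$ of arcs with positive integer entries, and relations
$\rho_e\subseteq V^2$, such that a labelling exists iff $G$ has a clique of size
$k$. The set $E$ does not depend on $G$.
\end{lemma}
\begin{proof}
Run $M$ up to its $k$-th tick, which takes at most $\pi(t)$ steps. Give cell $l$
the name $l+3$. Let $\nu(1,1)=1$, and let $\nu(1,l+3)$ be the symbol written in
cell $l$ during this run, if any. For $x,y\geq3$, let $\nu(2,x)=x+1$, and let
$\nu(x,y)$ be $2$ if $x=y$ and $1$ otherwise. Let $u_1<\cdots<u_k$ be the names of
the cells under the back head at the $k$ ticks.

For each $i<j$, take the start arc with $u=u_i$ and $v=u_j$, and continue along
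the arcs whose claims agree with $\nu$. These arcs follow the run of $M$, raise
the flag at the $i$-th tick, and enter $[u_j]$ at the $j$-th tick. Let $E$ consist
of all the arcs so obtained. It has no clash, as all claims agree with $\nu$.

Let $\rho_e$ be the edge relation of $G$ for start arcs, and the identity on $V$
for all other arcs. The paths for different pairs $i<j$ share only junctions. So a
map from $[u_1],\ldots,[u_k]$ to $V$ extends to a labelling iff its values are
pairwise adjacent in $G$.
\end{proof}

The inputs of $\Cl_g$ that Lemma \ref{l:lower} does not cover are trivial. The
reductions below send them to a fixed positive or negative instance.

\subsection{One binary constraint, one query literal}

A {\em profile} is a vector $\bar p\in N^{28}$ divided into the following fields:
two points $\src,\tgt\in N^5$; a box $B$ in $N^5$ and a box $A$ in $N^2$, each
given by its lower and upper corner; and four numbers $c,i,j,m$. For profiles
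$\bar p$ and $\bar p'$, let $\gamma(\bar p,\bar p')$ be
\[\tgt\in B'\;\wedge\;\src'\in B\;\wedge\;A\mbox{ meets }A'\;\wedge\;
c\neq c'\;\wedge\;j\neq m'\;\wedge\;m\neq i'.\]
Here ``$A$ meets $A'$'' says that the lower corner of each box is at most the
upper corner of the other. Thus $\gamma$ is a conjunction of built-in atoms.

Let $R$ have arity $85$. We write its tuples as $(T,\bar p,\bar l,\bar h)$, where
$T$ is a number and $\bar p,\bar l,\bar h\in N^{28}$. Put
\[\theta(T,\bar p,\bar l,\bar h,\bar p')\;\equiv\;
\bar l\leq\bar p'\leq\bar h\;\wedge\;\bar 0\leq\bar p'\leq\bar T\;\wedge\;
\gamma(\bar p,\bar p'),\]
and let $f$ be the binary denial constraint
\[\neg[\,R(T,\bar p,\bar l,\bar h)\wedge R(T,\bar p',\bar 0,\bar T)\wedge
\theta(T,\bar p,\bar l,\bar h,\bar p')\,].\]
Neither the schema nor $f$ depends on $g$.

\begin{theorem}\label{t:one}
For every bound $g$ there is a selection query $Q$ such that $(\{f\},Q)$ realizes
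$g$. Moreover, $Q$ is a finite union of one-atom conjunctive queries.
\end{theorem}
\begin{proof}
An {\em option} is a tuple $(T,\bar p,\bar 0,\bar T)$ with
$\bar 0\leq\bar p\leq\bar T$. In a violation of $f$, only an option can match the
second atom. Two options conflict iff they have the same $T$ and their profiles
satisfy $\gamma$ in one of the two orders. No option conflicts with itself,
because of $c\neq c'$.

{\em The query.} To each arc or vertex $\alpha$ and each $T$ we assign a set of
profiles, described by a row of the following table. An entry $*$ ranges over
$[1,T]$. All other entries are fixed, including the corners of the boxes $B$
and $A$.
\[
\begin{array}{|l|cccccccc|}
\hline
\alpha & \src & \tgt & B & A & c & i & j & m\\\hline
\mbox{arc }(z,z',x,y,c) & z & z' & [0,T]^5 & \{(x,y)\} & c & * & * & 0\\
\mbox{vertex }z & z & z & \{z\} & [0,T]^2 & 0 & 1 & 1 & *\\\hline
\end{array}
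\]
An option with first entry $T$ and a profile in this set is a {\em $T$-option of
$\alpha$}. For a given $T$, different $\alpha$ have disjoint sets of $T$-options.

The {\em demand} $d_T(\alpha)$ is the tuple $(T,\bar p^*,\bar l,\bar h)$ defined as
follows. The vectors $\bar l$ and $\bar h$ are the row of $\alpha$ with each $*$
replaced by $1$ and by $T$, respectively. The profile $\bar p^*$ has
\[\src=\tgt=z,\qquad B=[0,T]^5,\qquad A=[0,T]^2,\qquad i=m=0,\]
and $(c,j)$ is $(0,1)$ for an arc and $(1,0)$ for a vertex. A demand determines $T$
and $\alpha$. It is not an option, since $\bar l$ has an entry $1$.

Every entry of $d_T(\alpha)$ is $T$, a constant, or an entry of $\alpha$. Call
{\em patterns} the templates and the generic vertex, which is a tuple of five
distinct variables. Let $Q$ be the union, over all patterns $\alpha$, of the
existential closures of the atoms $R(d_T(\alpha))$, with $T$ a variable. The marked
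tuples are then exactly the demands.

{\em The conflicts.} We need two facts.
\begin{enumerate}
\item[(a)] The demand $d_T(\alpha)$ conflicts only with $T$-options of $\alpha$. It
conflicts with all of them, unless $\alpha$ is an arc with value $0$.
\item[(b)] Let $\bar p$ and $\bar p'$ be the profiles of $T$-options of $\alpha$ and
$\alpha'$. Then $\gamma(\bar p,\bar p')$ holds exactly in the following cases:
\begin{itemize}
\item $\alpha$ and $\alpha'$ are clashing arcs;
\item $\alpha$ is an arc with nonzero value, $\alpha'$ is its target, and
$j\neq m'$;
\item $\alpha'$ is an arc with nonzero value, $\alpha$ is its source, and
$m\neq i'$.
\end{itemize}
\end{enumerate}
For (a), a demand can match only the first atom of $f$, and then
$\bar l\leq\bar p'\leq\bar h$ makes the second tuple a $T$-option of $\alpha$.
Conversely, let $\bar p'$ be the profile of such an option. All its entries lie in
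$[0,T]$, so the first three conjuncts of $\gamma(\bar p^*,\bar p')$ hold. For an
arc the last three read $0\neq c'$, $1\neq0$ and $0\neq i'$, where $i'\geq1$. For
a vertex they read $1\neq0$, $0\neq m'$ and $0\neq1$, where $m'\geq1$.

For (b), recall again that all entries lie in $[0,T]$, so every conjunct about a
box $[0,T]^5$ or $[0,T]^2$ is true.
\begin{itemize}
\item For two arcs, $j\geq1>0=m'$ and $m=0<1\leq i'$. What remains of $\gamma$ is
that the addresses are equal and $c\neq c'$.
\item For an arc and a vertex, in this order, $m=0\neq1=i'$. What remains is that
the target is $\alpha'$, $c\neq0$ and $j\neq m'$.
\item For a vertex and an arc, $j=1\neq0=m'$. What remains is that the source is
$\alpha$, $c'\neq0$ and $m\neq i'$.
\item For two vertices, $c=c'=0$, so $\gamma$ fails.
\end{itemize}

By Lemma \ref{l:block} and (a), $r\notin D_{\{f\},Q}$ iff we can choose, for every
demand in $r$, an option in $r$ that conflicts with it, in such a way that no two
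chosen options conflict. Call this a {\em good choice}.

{\em Reduction to $\Cl_g$.} Tuples with different first entries never conflict, so
each value $T$ in $r$ can be treated separately. Form the network whose nodes are
the $\alpha$ with $d_T(\alpha)\in r$. The domain of $\alpha$ is the set of options
in $r$ that conflict with $d_T(\alpha)$. The relation between an arc and an endpoint
is the absence of conflict. By (b), there is no good choice if two arcs of the
network clash. If none clash, then all conflicts between options are between an arc
and one of its endpoints. So a good choice exists iff the networks for all $T$ are
solvable, and Lemma \ref{l:upper} applies.

{\em Reduction from $\Cl_g$.} Take $E$ and the relations $\rho_e$ from Lemma
\ref{l:lower}. Let $T$ be the maximum of $|V|$ and the entries of the arcs. Let $r$
contain
\begin{itemize}
\item for each $e\in E$, the demand $d_T(e)$ and the $T$-options of $e$ with
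$(i,j)\in\rho_e$;
\item for each endpoint $z$, the demand $d_T(z)$ and the $T$-options of $z$ with
$m\in V$.
\end{itemize}
No arcs clash and no arc has value $0$. By (a) and (b), a good choice gives a
number $m\in V$ to each endpoint, and to each arc $e$ a pair $(i,j)\in\rho_e$ that
equals the pair of numbers of its source and target. Conversely, every labelling
gives a good choice. So $r\notin D_{\{f\},Q}$ iff $G$ has a clique of size $k$.
\end{proof}

\subsection{One denial constraint, one conjunctive literal}

The union in the query can be traded for more atoms in the constraint.

\begin{theorem}\label{t:cq}
For every bound $g$ there are a schema, a single denial constraint $f'$ and a
one-atom conjunctive query $Q'$ such that $(\{f'\},Q')$ realizes $g$.
\end{theorem}
\begin{proof}
Let $\alpha_1,\ldots,\alpha_s$ be the patterns, with their variables renamed apart.
A {\em block} is a triple $\beta=(\bar p,\bar l,\bar h)$. The tuples of the new
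schema have the form $(T,\beta_1,\ldots,\beta_s)$. Write $o(T,\bar p)$ for the tuple
with first entry $T$ in which every block is $(\bar p,\bar 0,\bar T)$. If
$\bar 0\leq\bar p\leq\bar T$, we call it the {\em copy} of the option
$(T,\bar p,\bar 0,\bar T)$. The constraint $f'$ is
\[\neg\Big[R(T,\beta_1,\ldots,\beta_s)\wedge\bigwedge_{\lambda=1}^s
\big(R(o(T,\bar p'_\lambda))\wedge\theta(T,\beta_\lambda,\bar p'_\lambda)\big)\Big].\]
The query $Q'$ is the existential closure of $R(T,\beta_1,\ldots,\beta_s)$, where
$(T,\beta_\lambda)=d_T(\alpha_\lambda)$. So a marked tuple consists of $s$ demands,
one for each pattern, and is not a copy.

In a violation of $f'$, only copies can match the atoms after the first. Hence the
set $S$ in Lemma \ref{l:block} may be taken to consist of copies. A set of copies
violates $f'$ iff the corresponding options violate $f$: in one direction use the
conjunct $\lambda=1$, and in the other take all $\bar p'_\lambda$ equal. For a
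consistent set $S$ of copies and a marked tuple $t$, the set $S\cup\{t\}$ violates
$f'$ iff each of the $s$ demands of $t$ conflicts with an option whose copy is in
$S$.

We can therefore reduce $D_{\{f'\},Q'}$ to $D_{\{f\},Q}$, and so to $\Cl_g$. We
replace each marked tuple by its $s$ demands and each copy by its option, and drop
all other tuples.

For the converse, take $E$ from Lemma \ref{l:lower}. For each template add one arc,
with $\rho_e=\{(1,1)\}$, by substituting for its variables integers that are pairwise
distinct, greater than $3$, and used nowhere else. The added arcs have new
endpoints. They have new addresses too, except for the start arc, whose claim
$\nu(1,1)=1$ agrees with $E$. So no clash arises, and the existence of a labelling
is unaffected.

Now build $r$ as in the proof of Theorem \ref{t:one}. It contains a demand for every
pattern. So each demand in $r$ can be completed to a marked tuple of the new schema
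using other demands from $r$. Let $r'$ consist of one such tuple for each demand,
and of the copies of the options in $r$. The reduction above maps $r'$ to $r$. Hence
$r'\notin D_{\{f'\},Q'}$ iff $G$ has a clique of size $k$.
\end{proof}

\subsection{Binary constraints without order, one fixed query}\label{s:eq}

If many constraints are allowed, the order can be dropped.

\begin{theorem}\label{t:eq}
Let $R$ have arity $16$ and let $Q\equiv\exists\bar x\,R(0,\bar x)$. For every bound
$g$ there is a finite set $F$ of binary denial constraints, using only $=$ and
$\neq$, such that $(F,Q)$ realizes $g$.
\end{theorem}
\begin{proof}
For each template $\tau$, written as a tuple of $13$ variables and constants, $F$
contains $\neg[R(0,\tau,0,0)\wedge R(1,\tau,i,j)]$. It also contains the four
constraints
\[\neg[R(1,z_1,z_1',x_1,y_1,c_1,i_1,j_1)\wedge
R(1,z_2,z_2',x_2,y_2,c_2,i_2,j_2)\wedge\psi],\]
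where $\psi$ is one of
\[\begin{array}{ll}
z_1=z_2\wedge i_1\neq i_2, &\quad z_1'=z_2'\wedge j_1\neq j_2,\\
z_1'=z_2\wedge j_1\neq i_2, &\quad x_1=x_2\wedge y_1=y_2\wedge c_1\neq c_2.
\end{array}\]
A marked tuple that is not of the form $(0,e,0,0)$, with $e$ an arc, takes part in no
violation. If $r$ contains one, then $r\in D_{F,Q}$. Otherwise, let $E$ be the set of
arcs $e$ with $(0,e,0,0)\in r$, and let $\rho_e=\{(i,j):(1,e,i,j)\in r\}$. By Lemma
\ref{l:block}, $r\notin D_{F,Q}$ iff $E$ is clash-free and has a labelling.

This is the solvability of a network: give $e$ the domain $\rho_e$, and give each
endpoint the set of numbers that occur in $r$. So Lemma \ref{l:upper} gives one
reduction. Every pair $(E,\rho)$ arises from an instance in this way, so Lemma
\ref{l:lower} gives the other.
\end{proof}

\subsection{Negative results on classification}

\begin{theorem}\label{t:ladner}
Assume {\rm P}${}\neq{}${\rm NP}. In each of the settings of Theorems \ref{t:one},
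\ref{t:cq} and \ref{t:eq}:
\begin{enumerate}
\item some $D_{F,Q}$ is neither in PTIME nor co-NP-hard, even under Turing
reductions;
\item neither the set of pairs $(F,Q)$ with $D_{F,Q}$ in PTIME, nor the set of pairs
with $D_{F,Q}$ co-NP-complete, is recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
If $g$ is bounded, then $\Cl_g$ is in PTIME. If $t-g(t)$ is bounded, then $\Cl_g$ is
NP-complete.

For 1 we follow Ladner \cite{Lad75}. Let $P_0,P_1,\ldots$ list the clocked
polynomial-time machines, and $O_0,O_1,\ldots$ the clocked polynomial-time oracle
machines. {\em Search $2i$} goes through all strings and halts at the first on which
$P_i$ disagrees with $\Cl_g$. {\em Search $2i+1$} halts at the first string on which
$O_i$, with oracle $\Cl_g$, disagrees with SAT. The searches decide $\Cl_g$ and SAT by
brute force, and obtain values of $g$ by queries written in unary.

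We define $g$ together with a stage counter $s$, starting from $g(0)=s(0)=0$. Given
the values up to $t$, run search $s(t)$ for $t$ steps. In that time it asks for $g$
only at arguments up to $t$. Put $s(t+1)=s(t)+1$ if it halts, and $s(t+1)=s(t)$
otherwise. Put $g(t+1)=g(t)+1$ if $s(t)$ is even, and $g(t+1)=g(t)$ otherwise. Then
$g$ is a bound.

Suppose that $s$ is eventually constant, so that the corresponding search never
halts. If the constant is $2i$, then $\Cl_g$ is NP-complete and $P_i$ decides it. If
it is $2i+1$, then $\Cl_g$ is in PTIME and $O_i$ reduces SAT to it. Both cases give
P${}={}$NP. Hence every search halts, so $\Cl_g$ is not in PTIME and SAT has no
polynomial-time Turing reduction to it. Any pair that realizes $g$ proves 1.

For 2, let $X$ be a Turing machine, and let $h\leq\infty$ be its running time on the
empty input. Put $g_1(t)=t$ if $t\geq h$ and $g_1(t)=0$ otherwise, and put
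$g_2(t)=\min(t,h)$. Both are bounds, and pairs that realize them can be computed from
$X$. The pair for $g_1$ is in PTIME if $h=\infty$ and co-NP-complete otherwise. The
pair for $g_2$ is co-NP-complete if $h=\infty$ and in PTIME otherwise. So non-halting
reduces to each of the two sets.
\end{proof}

The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$,
3-colorability of graphs with $m$ vertices cannot be decided in time
$O(2^{\delta m})$ \cite{IPZ01}. Below, $n$ is the size of the database.

\begin{theorem}\label{t:eth}
Assume ETH, and let $f$ be the fixed binary constraint of Theorem \ref{t:one}.
\begin{enumerate}
\item For some selection query $Q$, $D_{\{f\},Q}$ is decidable in time
$n^{O(\log n)}$ but not in time $n^{o(\log n)}$.
\item For every $c\geq1$ there is a selection query $Q$ such that $D_{\{f\},Q}$ is in
PTIME but is not decidable in time $O(n^c)$.
\end{enumerate}
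\end{theorem}
\begin{proof}
We use the standard reduction from coloring to clique (compare \cite{CHKX06}). Split
the $m$ vertices of a graph $H$ into $k$ groups of size at most $\lceil m/k\rceil$.
Let the vertices of $G$ be the proper 3-colorings of single groups. Two of them are
adjacent if they color different groups and are proper together. Then $G$ has
$|V|\leq k3^{\lceil m/k\rceil}$ vertices, and it has a clique of size $k$ iff $H$ is
3-colorable.

For 1, realize $g(t)=\lfloor\log_2t\rfloor$, with $g(0)=0$. Brute force for $\Cl_g$
gives the upper bound. For $k=\lceil\sqrt m\rceil$, the input $(G,k,1^{2^k})$ has size
$2^{O(k)}$. An algorithm for $D_{\{f\},Q}$ with running time $n^{o(\log n)}$ would
therefore decide 3-colorability in time $2^{o(k^2)}=2^{o(m)}$.

For 2, fix $k\geq2$ and realize $g(t)=\min(t,k)$. Then $D_{\{f\},Q}$ is in PTIME. The
set $E$ of Lemma \ref{l:lower} is now fixed, so the reduction from $\Cl_g$ yields a
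database with $O(|V|^2)$ tuples and size $O(|V|^3)$. An $O(n^c)$ algorithm would decide
3-colorability in time $3^{3cm/k}m^{O(1)}$. For large enough $k$ this contradicts ETH.
\end{proof}

\end{document}
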